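\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\mathfrak X}
\newcommand{\Cl}{\mathfrak C}
\newcommand{\D}{\mathcal D}
\newcommand{\rlin}{\rho_{\mathrm{lin}}}
\newcommand{\rlmi}{\rho_{\mathrm{LMI}}}
\newcommand{\hid}{\mathrm h}

\title{\bf A Sharp Converse for LMI Stabilization of\\
Markov Jump Linear Systems with Positive Transition\\
Probabilities and Random Mode Observations}
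\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a discrete-time Markov jump linear system whose mode is
measured only when a second, independent Markov chain, the schedule,
visits a given set. The known linear matrix inequality (LMI) for
stabilizing such a system is only sufficient, and we show that it can
miss the optimal mean square decay rate by an arbitrarily large factor.
We give a weighted LMI that has a converse. Suppose that the mode
transition matrix is within entrywise relative error $\eta<1$ of a
positive rank-one matrix, as every positive matrix is for some $\eta$.
If the controller knows the current state of the schedule, the LMI
attains the optimal rate over all causal controllers, including
nonlinear ones, up to the factor $(1-\eta^2)^{-\nu}$. Here $\nu\le1$ is
the largest possible long-run frequency of two consecutive missed
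observations. If the schedule is hidden, a sequence of LMIs of growing
size attains the same factor in the limit. For every schedule and every
$\eta$ we construct a system on which no linear controller, even a
time-varying one with memory, attains a smaller factor.
\end{abstract}

\section{Introduction}

A Markov jump linear system switches among finitely many linear
dynamics according to a Markov chain, called the mode. When the mode is
always available to the controller, mean square stabilizability is
equivalent to the feasibility of a linear matrix inequality
(LMI)~\cite{Costa2005}. A solver then either returns stabilizing gains
or shows that there are none.

The second alternative is usually lost when the mode is only partly
observed. The authors of~\cite{DoVal2002} give a sufficient LMI for
controllers that see only a cluster containing the mode. Ogura and
Cetinkaya~\cite{Ogura2014} apply it to modes observed at random times
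generated by another Markov chain, and~\cite{Ogura2015} adds $H_2$ and
$H_\infty$ designs while keeping this stabilization LMI. The
infeasibility of that LMI gives no lower bound on what a controller can
achieve. Other approaches to partial observation include
detector-based LMIs~\cite{Costa2015}, iterative gain
computation~\cite{Dolgov2017}, and robust Riccati
recursions~\cite{Persiani2026}.

Exact conditions are known in special situations, notably for
independent and identically distributed (i.i.d.)
modes~\cite{Fioravanti2014,Costa2015} and for packet-loss models whose
mode is observed with a delay of one step~\cite{Lun2019}. Exact
conditions also exist for adaptive controllers that can infer the mode
from the state; see~\cite{Xue2001} and, in continuous
time,~\cite{Guo2026}. Those controllers are nonlinear, and nonlinear
control is known to outperform linear control in related problems with
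multiplicative noise~\cite{Ding2016}. We know of no earlier bound,
uniform in the system matrices, on the loss of linear gains or of an
LMI design when the modes are correlated and randomly observed.

In this paper we strengthen the LMI theorem of~\cite{Ogura2014} by
proving such a bound, with the best constant. We insert into the LMI
scalar weights that are computed in advance from the mode transition
matrix $P$. Suppose that $P$ is positive and that the controller knows
the current state of the chain that schedules the observations. We
prove that
\begin{equation}\label{eq:intro}
\rho_*\le\rlin\le\rlmi\le(1-\eta^2)^{-\nu}\rho_*.
\end{equation}
Here $\rho_*$, $\rlin$, and $\rlmi$ are the optimal mean square decay
rates of causal controllers, of linear controllers, and of the weighted
LMI. The number $\eta<1$ is the relative distance of $P$ from rank one,
and $\nu\in[0,1]$ is the largest possible long-run frequency of two
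consecutive missed observations. The factor depends neither on the
system matrices nor on the dimensions. It equals one for i.i.d.\ modes,
and the LMI is also exact for arbitrary $P$ if two consecutive
observations are never missed. For renewal observations with bounded
gaps, the gains have exactly the form used in~\cite{Ogura2014}. For
positive $P$ and a hidden schedule, we reach the same factor in the
limit of a sequence of LMIs. Finally, for each schedule and each $\eta$
we exhibit a system with $\rlin=(1-\eta^2)^{-\nu}\rho_*$. Hence no
method of designing linear controllers, convex or not, has a better
guarantee in terms of $\eta$ and the schedule.

Section~\ref{sec:mjls} introduces the weighted LMI for cluster
observations, and Section~\ref{sec:obs} states the problem.
Section~\ref{sec:embed} proves a converse for cluster observations and
embeds our problem in that setting. The design theorems and the
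optimality of the factor are in Section~\ref{sec:design}.

\subsection{Mathematical Preliminaries}

We write $[N]=\{1,\dots,N\}$, and $\lfloor k\rfloor_T$ is the element of
$[T]$ congruent to $k$ modulo $T$. The symbols $\norm{\cdot}$,
$\Pr(\cdot)$, $E[\cdot]$, $\one(\cdot)$, and $\otimes$ stand for the
Euclidean norm, probability, expectation, indicator, and Kronecker
product. Inequalities between symmetric matrices refer to the
semidefinite order, and $\star$ is a block determined by symmetry. The
letter $C$ denotes positive constants that do not depend on time or on
initial conditions.

\section{Markov Jump Linear Systems and Cluster Observations}
\label{sec:mjls}

This section recalls the LMI of~\cite{DoVal2002} and adds weights to
it. Let $\theta$ be a time-homogeneous Markov chain on a finite set $\X$
with transition probabilities $\bar p_{ij}$, and consider
\begin{equation}\label{eq:cluster}
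x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k),\qquad x(0)=x_0,
\end{equation}
where $A_j\in\mathbb R^{n\times n}$ and $B_j\in\mathbb R^{n\times m}$. A
map $\pi$ from $\X$ onto a set $\Cl$ assigns to each state its cluster.
For a family $R=\{R_i\}_{i\in\X}$ of matrices let
$\D_j(R)=\sum_i\bar p_{ij}R_i$.

Fix $\rho>0$ and weights $w_j>0$. The \emph{weighted LMI} in the
symmetric matrices $R_j\in\mathbb R^{n\times n}$ and the matrices
$G_c\in\mathbb R^{n\times n}$, $F_c\in\mathbb R^{m\times n}$ is
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
\rho R_j&\sqrt{w_j}\,(A_jG_c+B_jF_c)\\
\star&G_c+G_c^\top-w_j^{-1}\D_j(R)
\end{bmatrix}>0,\qquad j\in\X,\quad c=\pi(j).
\end{equation}
For $\rho=1$ and $w_j\equiv1$ this is the condition used
in~\cite{DoVal2002,Ogura2014,Ogura2015}. The slack variable $G_c$ goes
back to~\cite{Oliveira1999}, and rescaling it is a familiar device. The
next proposition is therefore routine. Our contribution is the choice
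of weights for which it has a converse.

\begin{proposition}\label{prop:suff}
If \eqref{eq:lmi} holds, then each $G_c$ is invertible, and the
feedback $u(k)=K_{\pi(\theta(k))}x(k)$ with $K_c=F_cG_c^{-1}$ gives
$E[\norm{x(k)}^2]\le C\rho^k\norm{x_0}^2$ for all $k$, $x_0$, and
$\theta(0)$.
\end{proposition}

\begin{proof}
The diagonal blocks give $R_j>0$ and then $G_c+G_c^\top>0$, so $G_c$ is
invertible. Put $L_j=A_j+B_jK_{\pi(j)}$. Multiplying \eqref{eq:lmi} by
$[\,I\ \ {-\sqrt{w_j}}L_j\,]$ on the left and by its transpose on the
right gives
\begin{equation}\label{eq:lyap}
L_j\D_j(R)L_j^\top<\rho R_j.
\end{equation}
For $k\ge1$, the matrices $X_j(k)=E[x(k)x(k)^\top\one(\theta(k-1)=j)]$
satisfy $X_j(k+1)=L_j\D_j(X(k))L_j^\top$. Choose $C$ with
$X_j(1)\le C\rho\norm{x_0}^2R_j$. By induction,
$X_j(k)\le C\rho^k\norm{x_0}^2R_j$. Taking traces and summing over $j$
completes the proof.
\end{proof}

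\section{Random Observations and Optimal Decay Rates}\label{sec:obs}

This section describes the observation model of~\cite{Ogura2014} and
the controllers against which our design is measured. Let $r$ and $s$
be independent time-homogeneous Markov chains on $[N]$ and $[M]$, with
transition matrices $P=[p_{\alpha\alpha'}]$ and $Q=[q_{\beta\beta'}]$
and initial states $r_0$ and $s_0$. The system is
\[
\Sigma:\quad x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k).
\]
Fix $\Lambda\subset[M]$ and put $y(k)=\one(s(k)\in\Lambda)$. The mode
$r(k)$ is observed exactly when $y(k)=1$. We call $(s,\Lambda)$ the
\emph{schedule}.

\begin{definition}
The \emph{data} at time $k$ are $s(0),\dots,s(k)$ and the modes observed
up to time $k$. A controller is \emph{causal} if $u(k)$ is a Borel
function of the data, of $x(0),\dots,x(k)$, and of a random seed
independent of $(r,s)$. It is \emph{linear} if
$u(k)=\sum_{l\le k}K_{k,l}x(l)$, where the matrices $K_{k,l}$ are
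functions of the data at time $k$. We say that the schedule is
\emph{hidden} if the data contain only $y(0),\dots,y(k)$ in place of
$s(0),\dots,s(k)$.
\end{definition}

A time $l\ge1$ is a \emph{double miss} if $y(l-1)=y(l)=0$. Let $\mu(k)$
be the number of double misses $l<k$.

\begin{definition}
Let $\kappa\ge1$. The \emph{$\kappa$-rate} of a controller is the
infimum of the $\rho>0$ for which there is $C$ such that
\begin{equation}\label{eq:rate}
E[\kappa^{\mu(k)}\norm{x(k)}^2]\le C\rho^k\norm{x_0}^2
\quad\text{for all }k,\ x_0,\ r_0,\ s_0.
\end{equation}
The $1$-rate is called the \emph{rate}, and a controller
\emph{stabilizes} $\Sigma$ if its rate is less than one. We write
$\rho_*(\kappa)$ for the infimum of the $\kappa$-rates of causal
controllers, $\rho_*=\rho_*(1)$, and $\rlin$ for the infimum of the
rates of linear controllers. A superscript $\hid$ marks the same
quantities for the hidden schedule.
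\end{definition}

Two numbers govern our bounds. The first describes the schedule.
Consider the directed graph on $[M]$ with an edge $\beta\to\beta'$
whenever $q_{\beta\beta'}>0$. Let $\nu\in[0,1]$ be the maximum, over its
simple cycles including loops, of the fraction of edges with both ends
outside $\Lambda$. Every walk decomposes into simple cycles and a path
with fewer than $M$ edges. Hence $\mu(k)\le\nu k+M$ almost surely, and
\begin{equation}\label{eq:nu}
\rho_*(\kappa)\le\kappa^\nu\rho_*,\qquad
\rho_*^\hid(\kappa)\le\kappa^\nu\rho_*^\hid.
\end{equation}
The second number, $\eta$, describes the modes.

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}
\item[(i)] There are $\eta\in[0,1)$ and positive numbers
$a_\alpha,b_\alpha$ such that
\begin{equation}\label{eq:eta}
|p_{\alpha\alpha'}-a_\alpha b_{\alpha'}|\le\eta\,a_\alpha b_{\alpha'}
\quad\text{for all }\alpha,\alpha'\in[N].
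\end{equation}
\item[(ii)] $P$ is arbitrary, and $q_{\beta\beta'}=0$ for all
$\beta,\beta'\notin\Lambda$. In this case we set $\eta=0$ and
$a_\alpha=b_\alpha=1$.
\end{enumerate}
From now on $\kappa=1/(1-\eta^2)$.
\end{assumption}

Case (i) holds exactly when all entries of $P$ are positive. Indeed,
for such $P$ a linear program in $\log a$ and $\log b$ computes
\[
\Delta=\min_{a,b}\max_{\alpha,\alpha'}
|\log p_{\alpha\alpha'}-\log a_\alpha-\log b_{\alpha'}|.
\]
Multiplying the optimal $a$ by $\cosh\Delta$ gives \eqref{eq:eta} with
$\eta=\tanh\Delta$.

\begin{example}[Bounded gaps]\label{ex:renewal}
Let $M=L$ and $\Lambda=\{1\}$. Suppose that $s$ moves from $\beta$ only
to $1$ or to $\beta+1$, with $q_{\beta,\beta+1}>0$ for $\beta<L$. This
represents any renewal observation process with largest gap $L$,
including observation with period $L$. Here $\nu=\max(L-2,0)/L$.
\end{example}

\begin{example}
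The numerical example of~\cite{Ogura2014} has three modes, with
$p_{\alpha\alpha}=0.6$ and all other entries $0.2$. Taking
$a_\alpha b_{\alpha'}=0.4$ gives $\eta=1/2$ and $\kappa=4/3$. An
observation is attempted every four steps and may fail, so $\nu=1$.
Without failures, $\nu=1/2$ and $\kappa^\nu<1.16$.
\end{example}

\begin{problem}\label{prb}
Find an LMI whose solutions give linear controllers, and whose best
rate exceeds $\rho_*$ by at most a factor that depends only on $\eta$
and the schedule. Determine the smallest possible factor.
\end{problem}

\section{A Cluster Converse and the Embedding of Markov States}
\label{sec:embed}

The obstacle in Problem~\ref{prb} is that a nonlinear controller may
read past modes from the state, whereas \eqref{eq:lmi} uses one pair
$(G_c,F_c)$ for a whole cluster. We first summarize an arbitrary
controller by its discounted second moments, in the spirit of the
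convex formulations in~\cite{Costa2005}. We then average these moments
into a solution of \eqref{eq:lmi}.

We begin with the system \eqref{eq:cluster}. Fix $\eta_c\in[0,1)$ for
each $c\in\Cl$ and put
\[
\kappa_c=\frac1{1-\eta_c^2},\qquad
W(k)=\prod_{l=0}^{k-1}\kappa_{\pi(\theta(l))},\qquad
\Phi_j=[\,A_j\ \ B_j\,],\qquad
S=\begin{bmatrix}I_n\\0_{m\times n}\end{bmatrix}.
\]
Call a controller \emph{informed} if $u(k)$ is a Borel function of
$x_0$, an independent seed, all past states
$\theta(0),\dots,\theta(k-1)$, and the present cluster $\pi(\theta(k))$.

\begin{lemma}\label{lem:moments}
Suppose that an informed controller satisfies
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\rho^{-k}E[W(k)\norm{x(k)}^2]<\infty
\quad\text{for all }x_0\text{ and }\theta(0).
\end{equation}
Then there are matrices $R_i>0$ and $Z_{ic}\ge0$ $(i\in\X,\ c\in\Cl)$
such that $S^\top Z_{ic}S=R_i$ and
\begin{equation}\label{eq:moments}
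\kappa_c\sum_i\bar p_{ij}\Phi_jZ_{ic}\Phi_j^\top<\rho R_j,
\qquad j\in\X,\quad c=\pi(j).
\end{equation}
\end{lemma}

\begin{proof}
Start the chain at time $-1$ from the uniform distribution on $\X$.
Independently, draw $x_0$ uniformly from the standard basis of
$\mathbb R^n$. This is a finite mixture of initial conditions, so the
sum in \eqref{eq:sum} is still finite. Let $\mathcal F_k$ be generated
by $x_0$, the seed, and $\theta(-1),\dots,\theta(k-1)$. Let $u^c(k)$ be
the input that the controller would apply if $\pi(\theta(k))=c$. Then
$x(k)$, $W(k)$, and $u^c(k)$ are $\mathcal F_k$-measurable.

No bound on the inputs was assumed, so we first derive one. On the
event $\{\theta(k-1)=i\}$, replace $u^c(k)$ by its orthogonal projection
onto the range of $\sum_{j\in\pi^{-1}(c)}\bar p_{ij}B_j^\top B_j$. This
preserves $B_ju^c(k)$ whenever $\pi(j)=c$ and $\bar p_{ij}>0$, so it
preserves the trajectory almost surely. After the replacement,
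\[
\norm{u^c(k)}^2
\le C\sum_{j\in\pi^{-1}(c)}\bar p_{ij}\norm{B_ju^c(k)}^2
\le C'\Bigl(E\bigl[\norm{x(k+1)}^2\mid\mathcal F_k\bigr]
+\norm{x(k)}^2\Bigr).
\]
Let $z^c(k)$ be the vector obtained by stacking $x(k)$ on $u^c(k)$.
Since $W(k)\le W(k+1)$, the last estimate shows that
\[
Z_{ic}=\sum_{k=0}^\infty\rho^{-k}
E\bigl[W(k)z^c(k)z^c(k)^\top\one(\theta(k-1)=i)\bigr]
\]
converges. Its upper left block $R_i=S^\top Z_{ic}S$ does not depend on
$c$.

Let $c=\pi(j)$. On $\{\theta(k)=j\}$ we have $x(k+1)=\Phi_jz^c(k)$ and
$W(k+1)=\kappa_cW(k)$. Moreover,
$\Pr(\theta(k)=j\mid\mathcal F_k)=\bar p_{\theta(k-1),j}$. Separating
the term $k=0$ in the series for $R_j$ therefore gives
\[
R_j=\frac{I}{n|\X|}
+\frac{\kappa_c}{\rho}\sum_i\bar p_{ij}\Phi_jZ_{ic}\Phi_j^\top.
\]
This proves both $R_j>0$ and \eqref{eq:moments}.
\end{proof}

The next proposition is the central step. The scalar estimate in its
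proof is the one underlying the Kantorovich inequality~\cite{Horn2013}.

\begin{proposition}\label{prop:converse}
Suppose that there are numbers $a_{ic}\ge0$ such that
\begin{equation}\label{eq:block}
|\bar p_{ij}-a_{ic}w_j|\le\eta_c\,a_{ic}w_j,
\qquad i,j\in\X,\quad c=\pi(j).
\end{equation}
If an informed controller satisfies \eqref{eq:sum}, then \eqref{eq:lmi}
is feasible with the same $\rho$.
\end{proposition}

\begin{proof}
Take $R_i$ and $Z_{ic}$ from Lemma~\ref{lem:moments}. Fix $c$ and let
$I_c=\{i:a_{ic}>0\}$. By \eqref{eq:block}, $\bar p_{ij}=0$ whenever
$\pi(j)=c$ and $i\notin I_c$. If $I_c$ is empty, then $\D_j(R)=0$ on
this cluster, and $F_c=0$, $G_c=\epsilon I$ satisfy \eqref{eq:lmi} for
small $\epsilon>0$. Otherwise define
\[
\begin{bmatrix}G_c\\F_c\end{bmatrix}=\sum_{i\in I_c}a_{ic}Z_{ic}S,
\]
so that $G_c=\sum_{i\in I_c}a_{ic}R_i$ is symmetric.

Fix $j$ with $\pi(j)=c$, and put $e_i=\bar p_{ij}/(a_{ic}w_j)$ for
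$i\in I_c$. Then $|e_i-1|\le\eta_c$, so $0<e_i<2$ and
$\kappa_ce_i(2-e_i)=\kappa_c(1-(e_i-1)^2)\ge1$. Consequently
\[
\sum_{i\in I_c}a_{ic}
\begin{bmatrix}\kappa_ce_i&1\\1&2-e_i\end{bmatrix}\otimes Z_{ic}\ge0.
\]
Multiply by $\operatorname{diag}(\sqrt{w_j}\,\Phi_j,S^\top)$ on the left
and by its transpose on the right. The result is
\[
\begin{bmatrix}
\kappa_c\sum_i\bar p_{ij}\Phi_jZ_{ic}\Phi_j^\top&
\sqrt{w_j}\,(A_jG_c+B_jF_c)\\
\star&2G_c-w_j^{-1}\D_j(R)
\end{bmatrix}\ge0.
\]
The lower right block equals $\sum_{i\in I_c}(2-e_i)a_{ic}R_i$ and is
positive definite, and its Schur complement is positive semidefinite.
By \eqref{eq:moments}, replacing the upper left block with $\rho R_j$
makes the Schur complement positive definite. This is \eqref{eq:lmi}.
\end{proof}

We now return to $\Sigma$. As in~\cite{Ogura2014}, we embed the mode in
a larger chain. We let the age of the last observation saturate instead
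of reducing it modulo a period, so that a fresh observation is never
confused with an old one.

Let $\sigma(k)$ be the last mode observed up to time $k$, with
$\sigma(k)=1$ before the first observation. Let $d(k)=0$ if $y(k)=1$,
let $d(k)=1$ if $k\ge1$, $y(k)=0$, and $y(k-1)=1$, and let $d(k)=2$
otherwise. The process $\theta=(r,s,\sigma,d)$ takes values in
\begin{align*}
\X={}&\{(\alpha,\beta,\alpha,0):\beta\in\Lambda\}
\cup\{(\alpha,\beta,\gamma,1):\beta\notin\Lambda,\ p_{\gamma\alpha}>0\}\\
&\cup\{(\alpha,\beta,\gamma,2):\beta\notin\Lambda\}.
\end{align*}
For $j=(\alpha,\beta,\gamma,d)\in\X$ put $A_j=A_\alpha$, $B_j=B_\alpha$,
and
\begin{equation}\label{eq:weights}
\pi(j)=(\beta,\gamma,d),\qquad
w_j=\begin{cases}1,&d=0,\\p_{\gamma\alpha},&d=1,\\b_\alpha,&d=2.\end{cases}
\end{equation}

\begin{proposition}\label{prop:embed}
The process $\theta$ is a time-homogeneous Markov chain. Under
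Assumption~\ref{ass}, it satisfies \eqref{eq:block} with $\eta_c=\eta$
on the clusters with $d=2$ and $\eta_c=0$ on all others.
\end{proposition}

\begin{proof}
The pair $(\sigma(k+1),d(k+1))$ is a fixed function of $\theta(k)$,
$r(k+1)$, and $s(k+1)$. Hence $\theta$ is a time-homogeneous Markov
chain. For $i=(\alpha,\beta,\gamma,d)$ and
$j=(\alpha',\beta',\gamma',d')$ in $\X$,
\[
\bar p_{ij}=p_{\alpha\alpha'}q_{\beta\beta'}\times
\begin{cases}
1,&d'=0,\\
\one(d=0,\ \gamma=\gamma'),&d'=1,\\
\one(d\ge1,\ \gamma=\gamma'),&d'=2.
\end{cases}
\]
For $c=(\beta',\gamma',d')$ define
\[
a_{ic}=q_{\beta\beta'}\times
\begin{cases}
p_{\alpha\gamma'},&d'=0,\\
\one(d=0,\ \gamma=\gamma'),&d'=1,\\
a_\alpha\one(d\ge1,\ \gamma=\gamma'),&d'=2.
\end{cases}
\]
If $d'=0$, then $\alpha'=\gamma'$. If $d'=1$ and the indicator is
nonzero, then $\alpha=\gamma=\gamma'$. In both cases
$\bar p_{ij}=a_{ic}w_j$. If $d'=2$, then \eqref{eq:block} follows from
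\eqref{eq:eta} in case (i), while $\bar p_{ij}=a_{ic}=0$ in case (ii).
\end{proof}

\begin{remark}
Proposition~\ref{prop:converse} also applies to the observation models
of~\cite{DoVal2002,Costa2015}. Suppose that $P$ satisfies
\eqref{eq:eta} and that a memoryless detector emits $c$ in mode $\alpha$
with probability $o_{\alpha c}$. On the pairs $(\alpha,c)$ with
$o_{\alpha c}>0$, the weights $b_\alpha o_{\alpha c}$ satisfy
\eqref{eq:block} with $\eta_c=\eta$. The weighted LMI is then within the
factor $\kappa$ of every informed controller, whatever the detector.
\end{remark}

\section{Designing Nearly Optimal Gains via Linear Matrix Inequalities}
\label{sec:design}

In this section we solve Problem~\ref{prb}. Let $\mathrm{LMI}(\rho)$
denote \eqref{eq:lmi} for the chain of Proposition~\ref{prop:embed},
with the clusters and weights \eqref{eq:weights}. It consists of at most
$2MN^2$ blocks of order $2n$ and has no tuning parameters. Let $\rlmi$
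be the infimum of the $\rho$ for which it is feasible. The following is
our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(a)] For any solution of $\mathrm{LMI}(\rho)$, the controller
\begin{equation}\label{eq:fb}
u(k)=K_{(s(k),\sigma(k),d(k))}x(k),\qquad K_c=F_cG_c^{-1},
\end{equation}
has rate at most $\rho$.
\item[(b)] $\mathrm{LMI}(\rho)$ is feasible for every
$\rho>\rho_*(\kappa)$. Hence
\[
\rho_*\le\rlin\le\rlmi\le\rho_*(\kappa)\le\kappa^\nu\rho_*.
\]
\item[(c)] If $\eta=0$ or $\nu=0$, then $\mathrm{LMI}(1)$ is feasible if
and only if some causal controller stabilizes $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:suff}. For (b), take a causal
controller with $\kappa$-rate less than $\rho$. From any
$\theta(0)\in\X$, the first two components of $\theta$ evolve as $r$ and
$s$. The cluster $\pi(\theta(k))$ contains $s(k)$, and it contains
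$r(k)$ when $y(k)=1$. By induction, $x(0),\dots,x(k)$ are functions of
$x_0$, the seed, and $\theta(0),\dots,\theta(k-1)$. The controller is
therefore informed.

For $l\ge1$ we have $d(l)=2$ exactly when $l$ is a double miss. Thus
$W(k)\le\kappa^{\mu(k)+1}$, and \eqref{eq:sum} holds.
Propositions~\ref{prop:converse} and~\ref{prop:embed} give feasibility.
The displayed inequalities now follow from (a) and \eqref{eq:nu}.

For (c), we have $\kappa^\nu=1$, so $\rho_*<1$ implies that
$\mathrm{LMI}(1)$ is feasible. Conversely, a solution of the strict
inequality $\mathrm{LMI}(1)$ also solves $\mathrm{LMI}(\rho)$ for some
$\rho<1$, and (a) applies.
\end{proof}

In particular, if $\mathrm{LMI}(1)$ is infeasible, then no causal
controller has rate below $\kappa^{-\nu}$. The intermediate bound
$\rho_*(\kappa)$ is finer, since it charges the factor $\kappa$ only at
the double misses that actually occur.

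For renewal observations the guarantee can be met by controllers of the
form used in~\cite{Ogura2014,Ogura2015},
\begin{equation}\label{eq:old}
u(k)=\tilde K_{\sigma(k),\lfloor k+1-\tau(k)\rfloor_T}x(k).
\end{equation}
Here $\tau(k)$ is the last observation time, and $\sigma$ and $\tau$ may
be initialized arbitrarily before the first observation. These
controllers do not measure $s$.

\begin{corollary}\label{cor:renewal}
Suppose that Assumption~\ref{ass} holds, and let
$\rho>\kappa^\nu\rho_*$.
\begin{enumerate}
\item[(a)] For the schedule of Example~\ref{ex:renewal}, the weighted
LMI yields a controller \eqref{eq:old} with $T=L$ and rate at most
$\rho$.
\item[(b)] Suppose that $\Lambda=\{1\}$ and that each state of $s$ has at
most one successor outside $\Lambda$. Then, for some $T$, the weighted
LMI yields a controller \eqref{eq:old} such that
$E[\norm{x(k)}^2]\le C\rho^k\norm{x_0}^2$ whenever $s_0=1$.
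\end{enumerate}
\end{corollary}

Part (b) covers periodic observation with failures~\cite{Ogura2014} and
the Gilbert--Elliott channel of~\cite{Ogura2015}.

\begin{proof}
Solve $\mathrm{LMI}(\rho')$ for some $\rho'\in(\kappa^\nu\rho_*,\rho)$.
Let $\beta_1=1$, and let $\beta_{\delta+1}$ be the successor of
$\beta_\delta$ outside $\Lambda$, as long as one exists. From the first
observation on, $s(k)=\beta_\delta$ with $\delta=k+1-\tau(k)$. So
\eqref{eq:fb} applies the gain $\tilde K_{\sigma(k),\delta}$, where
\[
\tilde K_{\gamma,\delta}=K_{(\beta_\delta,\gamma,\min(\delta-1,2))}.
\]
If the sequence $(\beta_\delta)$ is finite, let $T$ be its length. Then
\eqref{eq:old} agrees with \eqref{eq:fb} from the first observation on.
In (a) that observation occurs before time $L$, so the earlier steps
affect only the constant $C$. This proves (a) and the finite case of
(b).

If the sequence is infinite, it is eventually periodic. Hence there are
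$\ell$ and $\delta_0$ with
$\tilde K_{\gamma,\delta+\ell}=\tilde K_{\gamma,\delta}$ for
$\delta>\delta_0$. Let $T>\delta_0$ be a multiple of $\ell$. The gains
in \eqref{eq:old} and \eqref{eq:fb} can differ only at times when
$\delta>T$ and $\lfloor\delta\rfloor_T\le\delta_0$. The number $e(k)$ of
such times before $k$ is at most $\delta_0k/T$. Since \eqref{eq:lyap} is
strict, there is $\Gamma\ge1$, independent of $T$, such that
\[
\mathcal L_j(R):=L_j\D_j(R)L_j^\top
+\Gamma^{-1}\sum_{c\in\Cl}(A_j+B_jK_c)\D_j(R)(A_j+B_jK_c)^\top
\le\rho'R_j.
\]
Under \eqref{eq:old}, the matrices
$X_j(k)=E[\Gamma^{-e(k)}x(k)x(k)^\top\one(\theta(k-1)=j)]$ satisfy
$X_j(k+1)\le\mathcal L_j(X(k))$. Indeed, the second term of
$\mathcal L_j$ covers the times counted by $e$, and the first covers all
other times. The induction in Proposition~\ref{prop:suff} now gives
$E[\norm{x(k)}^2]\le C(\Gamma^{\delta_0/T}\rho')^k\norm{x_0}^2$. It
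remains to take $T$ large.
\end{proof}

The unweighted LMI has no comparable guarantee, even for i.i.d.\ modes
observed at every second step.

\begin{example}\label{ex:gap}
Let $n=m=1$, $N=2$, $p_{\alpha1}=\epsilon$, and
$p_{\alpha2}=1-\epsilon$, where $0<\epsilon<1$. Let $A_1\ne0$, $B_1=0$,
$A_2=2$, and $B_2=1$. Let $s$ alternate between $1$ and $2$, with
$\Lambda=\{1\}$. The input has no effect while the mode stays at $1$,
and $u=-2x$ sends the state to zero in mode $2$. Hence
$\rho_*=\epsilon A_1^2$, and $\rlmi=\epsilon A_1^2$ by
Theorem~\ref{thm:main}.

Now consider \eqref{eq:lmi} with $w_j\equiv1$ on the chain
$(r(k),s(k),\sigma(k),\lfloor k+1-\tau(k)\rfloor_T)$
of~\cite{Ogura2014,Ogura2015}, for any $T$. Its clusters are the last
two components. Put $\delta=\lfloor2\rfloor_T$, $R=R_{(1,1,1,1)}$,
$R'=R_{(1,2,1,\delta)}$, and $G=G_{1,\delta}$. The lower right block at
$(2,2,1,\delta)$ gives $2G>(1-\epsilon)R$. The determinant at
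$(1,2,1,\delta)$ gives $\rho R'>A_1^2G/2$. Inequality \eqref{eq:lyap} at
$(1,1,1,1)$ gives $\rho R>\epsilon A_1^2R'$. Together these force
\[
\rho>\frac{A_1^2}{2}\sqrt{\epsilon(1-\epsilon)}
=\frac12\sqrt{\frac{1-\epsilon}{\epsilon}}\;\rho_*,
\]
and the factor is unbounded as $\epsilon\to0$. For $\epsilon=0.01$ and
$A_1=5$ it requires $\rho>1.24$. Thus the stabilization LMI
of~\cite{Ogura2014,Ogura2015} is infeasible for every $T$, whereas
$\rlmi=\rho_*=0.25$.
\end{example}

We do not claim that the weights \eqref{eq:weights} outperform unit
weights on every system. Both designs are instances of
Proposition~\ref{prop:suff}, so one may solve both and keep the better
result.

\subsection{Hidden Schedules}

In general $s(k)$ cannot be recovered from $y$, and then \eqref{eq:fb}
is not available for a hidden schedule. We replace $s$ by a chain that
records the recent values of $y$.

Fix $H\ge1$. For a binary word $\mathsf y$ of length $l\in[H]$ let
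\[
\bar q(\mathsf y)=\frac1M\sum_{\beta=1}^M
\Pr\bigl(y(0)\cdots y(l-1)=\mathsf y\mid s_0=\beta\bigr).
\]
Define a Markov chain $s_H$ on the words with $\bar q(\mathsf y)>0$, of
which there are fewer than $2^{H+1}$. A word $\mathsf y$ shorter than
$H$ is extended by the letter $e$ with probability
$\bar q(\mathsf ye)/\bar q(\mathsf y)$. A word of length $H$ is replaced
by the one-letter word $e$ with probability $\bar q(e)$. Let $\Lambda_H$
be the set of words ending in $1$. Thus $(s_H,\Lambda_H)$ generates
independent blocks of length $H$ with law $\bar q$.

Let $\mathrm{LMI}_H(\rho)$ be the weighted LMI for this schedule, and
let $\rho_H$ be $M^{1/H}$ times the infimum of its feasible $\rho$. Its
gains can be used with the true hidden schedule. To do so, replace
$s(k)$ in \eqref{eq:fb} by the word $y(k')\cdots y(k)$, where $k'$ is
the largest multiple of $H$ not exceeding $k$.

\begin{theorem}\label{thm:hidden}
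Suppose that Assumption~\ref{ass}(i) holds. Every solution of
$\mathrm{LMI}_H(\rho)$ gives in this way a linear controller for the
hidden schedule with rate at most $M^{1/H}\rho$. Moreover,
\[
\rho_*^\hid\le\rlin^\hid\le\inf_H\rho_H\le\limsup_{H\to\infty}\rho_H
\le\rho_*^\hid(\kappa)\le\kappa^\nu\rho_*^\hid.
\]
If in addition $\eta=0$ or $\nu=0$, then some causal controller
stabilizes $\Sigma$ under the hidden schedule if and only if
$\mathrm{LMI}_H(M^{-1/H})$ is feasible for some $H$.
\end{theorem}

\begin{proof}
Cut $y(0)\cdots y(k-1)$ into $\lceil k/H\rceil$ blocks of length $H$,
the last possibly shorter. Given the earlier blocks, a block equals
$\mathsf y$ with probability at most $M\bar q(\mathsf y)$, as one sees by
conditioning on $s$ at its first instant. Hence each pattern is at most
$M^{\lceil k/H\rceil}$ times as likely under $s$ as under $s_H$ started
from a one-letter word with law $\bar q$. The conditional expectation of
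$\norm{x(k)}^2$ given the pattern is the same in both models, because
$r$ is independent of the schedule. The first assertion now follows
from Theorem~\ref{thm:main}(a), and it gives $\rlin^\hid\le\rho_H$.

Next let $\lambda>\rho_*^\hid(\kappa)$. Choose a causal controller for
the hidden schedule that satisfies \eqref{eq:rate} with $\lambda$ in
place of $\rho$ and with a constant $C_0$. Under the schedule $s_H$,
apply $u=0$ until the first time $k\ge1$ at which a block begins. Then
restart this controller, with a new seed, at the beginning of each
block.

Suppose that a block begins at time $k$. Condition on the past before
$k$ and on $r(k)$. The pattern in the block then has the law generated
by $s$ from a uniform initial state, and it is independent of the
modes. Since \eqref{eq:rate} is uniform in the initial conditions,
\[
E[\kappa^{\mu(k+l)}\norm{x(k+l)}^2]
\le\kappa C_0\lambda^lE[\kappa^{\mu(k)}\norm{x(k)}^2],
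\qquad 0\le l\le H.
\]
The extra $\kappa$ accounts for a possible double miss at time $k$. So
the restarted controller has $\kappa$-rate at most
$(\kappa C_0)^{1/H}\lambda$. Theorem~\ref{thm:main}(b) gives
$\rho_H\le(M\kappa C_0)^{1/H}\lambda$. Let $H\to\infty$ and then
$\lambda\downarrow\rho_*^\hid(\kappa)$, and use \eqref{eq:nu}. The last
assertion follows as in Theorem~\ref{thm:main}(c).
\end{proof}

\subsection{Optimality of the Factor}

We finally show that the factor $\kappa^\nu$ is forced by the linearity
of the controller. In the system below, the previous mode helps to
predict the sign of the input gain. The relevant part of that mode can
be decoded from the state, but it is invisible to second moments.

\begin{theorem}\label{thm:sharp}
For every schedule $(s,\Lambda)$ and every $\eta\in[0,1)$, there is a
system with $N=8$ and $n=m\le M$ that satisfies \eqref{eq:eta} and
\[
\rlin=\rlin^\hid=\rlmi=\kappa^\nu\rho_*=\kappa^\nu\rho_*^\hid>0.
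\]
\end{theorem}

\begin{proof}
\emph{The system.} Take a simple cycle $(\beta_h)_{h\in\mathbb Z_\ell}$
that attains $\nu$, and let $J=\{h:\beta_h\notin\Lambda\}$. Exactly
$\nu\ell$ elements $h\in J$ have $h-1\in J$. Choose $\omega>1$ with
$\omega^2>(1+\eta)/(1-\eta)$. Let $\psi$ be the distribution with
\[
\psi(\omega)=\frac1{1+\omega^2},\qquad
\psi(-1/\omega)=\frac{\omega^2}{1+\omega^2}.
\]
It has mean zero and second moment one. The modes are the triples
$(f,g,v)\in\{\pm1\}^2\times\{\omega,-1/\omega\}$, with
\[
p_{(f,g,v),(f',g',v')}=\tfrac14\psi(v')(1+\eta fg').
\]
Then \eqref{eq:eta} holds with $a\equiv1$ and
$b_{(f',g',v')}=\psi(v')/4$. Write $r(k)=(f(k),g(k),v(k))$. Given the
earlier modes, these three components are independent, $f(k)$ is
uniform, $v(k)$ has law $\psi$, and $g(k)$ has mean $\eta f(k-1)$. Let
$n=m=\ell$ and
\[
x_{h+1}(k+1)=f(k)v(k)\bigl(x_h(k)+\one(h\in J)\,g(k)u_h(k)\bigr),
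\qquad h\in\mathbb Z_\ell.
\]

For a fixed $h$ we follow one coordinate as it shifts, writing
$\xi(k)=x_{h+k}(k)$ and $\zeta(k)=u_{h+k}(k)$. Let $\mathcal S_{h,k}$ be
the event that $y(l)=0$ for every $l<k$ with $h+l\in J$, and put
\[
\varrho=\limsup_{k\to\infty}\ \max_{h,s_0}\Pr(\mathcal S_{h,k})^{1/k}.
\]
The event $\mathcal S_{0,k}$ occurs if $s$ follows the cycle from
$\beta_0$. Hence $\varrho>0$.

\emph{A nonlinear controller.} Put $u_h=0$ for $h\notin J$. For
$h\in J$ put
\[
u_h(k)=\begin{cases}
-g(k)x_h(k),&y(k)=1,\\
-\eta f(k-1)x_h(k),&y(k)=0,\ k\ge1,\\
0,&y(k)=0,\ k=0.
\end{cases}
\]
This controller is causal even for the hidden schedule. Indeed, it
needs $f(k-1)$ only when $x_h(k)\ne0$. In that case
$x_{h-1}(k-1)\ne0$, and $x_h(k)/x_{h-1}(k-1)$ equals $f(k-1)v(k-1)$
times a number in $[1-\eta,1+\eta]$. Since
$\omega(1-\eta)>(1+\eta)/\omega$, the modulus of this ratio determines
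$v(k-1)$. Its sign then determines $f(k-1)$.

Condition on the path of $s$ and consider a step $k\ge1$. If
$h+k\notin J$, the second moment of $\xi$ is unchanged. If $h+k\in J$
and $y(k)=0$, it is multiplied by $1-2\eta^2+\eta^2=1/\kappa$. If
$h+k\in J$ and $y(k)=1$, then $\xi$ vanishes from the next step on, and
this also holds for $k=0$. Therefore
$E[\xi(k)^2]\le C\Pr(\mathcal S_{h,k})\kappa^{-k|J|/\ell}\xi(0)^2$.
Summing over $h$ gives
\begin{equation}\label{eq:upper}
\rho_*^\hid\le\varrho\,\kappa^{-|J|/\ell}.
\end{equation}

\emph{Linear controllers.} Take any linear controller, with $s$ known.
Let $x_0$ be the $h$th basis vector. Draw $r(0)$ from the row of $P$
indexed by a fixed mode $r(-1)$. A bound that holds for every $r_0$ also
holds for this mixture. Fix a path of $s$ in $\mathcal S_{h,k}$, let
$E_s$ denote expectation over the modes, and let $l<k$.

If $h+l\notin J$, then $E_s[\xi(l+1)^2]=E_s[\xi(l)^2]$. If $h+l\in J$,
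then $r(l)$ is not observed, so $u(l)$ depends only on earlier modes.
Thus
\begin{equation}\label{eq:step}
E_s[\xi(l+1)^2]
=E_s[\xi(l)^2+2\eta f(l-1)\xi(l)\zeta(l)+\zeta(l)^2]
\ge\kappa^{-1}E_s[\xi(l)^2].
\end{equation}

Suppose further that $l\ge1$ and $h+l-1\in J$, so that $r(l-1)$ is not
observed either. Write $f=f(l-1)$ and $v=v(l-1)$. Let $\mathcal G$ be
generated by $r(0),\dots,r(l-2)$ and $g(l-1)$. Then $f$, $v$, and
$\mathcal G$ are independent. The gains used at time $l$, the states
$x(0),\dots,x(l-1)$, and the input $u(l-1)$ are $\mathcal G$-measurable.
Moreover, $x(l)$ is $fv$ times a $\mathcal G$-measurable vector. By
linearity, $\xi(l)=fvY_1$ and $\zeta(l)=fvY_2+Y_3$ with
$\mathcal G$-measurable $Y_1,Y_2,Y_3$. Hence
\[
E_s[f\xi(l)\zeta(l)]=E_s[fv^2Y_1Y_2]+E_s[vY_1Y_3]=0.
\]
At such a step, \eqref{eq:step} improves to
$E_s[\xi(l+1)^2]\ge E_s[\xi(l)^2]$.

Apart from $l=0$, the factor $\kappa^{-1}$ can therefore occur at only
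$|J|-\nu\ell$ of every $\ell$ consecutive steps. Averaging over $s$
gives
\[
E[\norm{x(k)}^2]\ge C^{-1}\Pr(\mathcal S_{h,k})\,
\kappa^{k(\nu-|J|/\ell)}.
\]
Since $h$ and $s_0$ were arbitrary,
$\rlin\ge\varrho\,\kappa^{\nu-|J|/\ell}>0$. Combining this with
\eqref{eq:upper} and Theorem~\ref{thm:main}, we obtain
\[
\kappa^\nu\rho_*^\hid\le\rlin\le\rlmi\le\kappa^\nu\rho_*
\le\kappa^\nu\rho_*^\hid.
\]
All of these are therefore equalities. Finally,
$\rlin\le\rlin^\hid\le\kappa^\nu\rho_*^\hid$ by
Theorem~\ref{thm:hidden}.
\end{proof}

\begin{remark}
Multiplying all $A_\alpha$ and $B_\alpha$ by $\lambda>0$ multiplies all
optimal rates by $\lambda^2$. After rescaling, the system above has
$\rho_*=\kappa^{-\nu}$, and no linear controller stabilizes it. When
$\nu>0$, letting $\eta\to1$ shows that no finite factor works for all
transition matrices. Theorem~\ref{thm:sharp} concerns the class of
matrices satisfying \eqref{eq:eta}. For an individual $P$ the best
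factor may be smaller.
\end{remark}

\section{Conclusion}

We gave a weighted LMI for Markov jump linear systems with randomly
observed modes and proved a converse for it. For positive mode
transition probabilities and a known schedule state, its decay rate is
within the factor $(1-\eta^2)^{-\nu}$ of that of every causal
controller. For hidden schedules, a sequence of LMIs attains the same
factor in the limit. For each schedule and each $\eta$, this factor is
exactly the worst-case cost of restricting the controller to be linear.

\end{document}
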